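# Positive definiteness of variable bandwidth affinities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods for dimension reduction often use a Gaussian affinity whose bandwidth ρ changes from point to point. With a constant bandwidth this affinity is positive semidefinite. We ask which variable bandwidths keep that property. On Euclidean domains, on spheres, and on generic smooth submanifolds, we prove that positivity at a single scale forces ρ(x) = a‖x − x₀‖² + b. Every other continuous bandwidth produces infinitely many negative directions at every scale. On the circle, the usual choice ρ = p^{−1/d} therefore gives a positive semidefinite kernel only for wrapped Cauchy densities. An explicit analytic curve shows that some hypothesis on the manifold is needed. For the k-nearest neighbor bandwidth on any closed manifold, with k a fractional power of the sample size, we show that the smallest eigenvalue of the random walk matrix is −k^{−1+o(1)}.

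## 1 Introduction

Many methods for high-dimensional data begin with a matrix of pairwise affinities. Diffusion maps [5] normalize this matrix to a random walk and use its eigenvectors as coordinates. Kernel PCA and support vector machines treat it as a matrix of inner products, which requires it to be positive semidefinite. The fixed bandwidth Gaussian kernel serves both purposes.

When the sampling is uneven, the bandwidth is usually adapted to the data, following Zelnik-Manor and Perona [16] and Berry and Harlim [1]. Dheeraj, Hwang, Lian and Saldutti [7] study the kernel

$$K_\rho(x,y)=\frac{\exp\big(-\|x-y\|^2/\epsilon\rho(x)\rho(y)\big)}{\rho(x)\rho(y)},\tag{1}$$

where $\rho=p^{-1/d}$ and $p$ is the sampling density on a $d$-dimensional manifold. They also study the kernel $K_\sigma$, in which the distance $\sigma$ to the $k$th nearest neighbor replaces $\sqrt\epsilon\rho$. Convergence rates for the resulting graph Laplacians were later proved in [4] and [3]. These works concern the top of the spectrum of the random walk matrix. We ask about the bottom: when are $K_\rho$ and $K_\sigma$ positive semidefinite, and by how much can they fail to be?

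The closest earlier results concern other kernels. Paciorek and Schervish [13] obtain positivity for every bandwidth function by using an arithmetic mean of squared bandwidths and a suitable prefactor. Schoenberg's theorem [15] characterizes exponential kernels that are positive semidefinite for *all* $\epsilon$, and it is applied to the geodesic Gaussian kernel in [8]. For a *single* $\epsilon$, the geodesic Gaussian kernel is known to be indefinite on the circle [6] and on closed manifolds that are not simply connected [11].

These arguments do not settle the question for (1). Schoenberg's criterion comes from letting $\epsilon\to\infty$, while applications take $\epsilon$ small, and the two regimes can differ (Section 3.2). The proofs in [6, 11] use a closed geodesic, while the obstruction here is present on every small piece of the data. We find it by extending the kernel to complex points. To our knowledge, neither the resulting classification nor the size of the negative spectrum of $K_\sigma$ was known.

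Section 2 states the results for $K_\rho$ and $K_\sigma$. Section 3 works out examples, and Section 4 gives a consequence for diffusion maps. The longer proofs are in the appendices.

## 2 Positivity analysis

The *negative index* of a Hermitian kernel on a set is the supremum, over finite subsets, of the number of negative eigenvalues of its matrix. The kernel is positive semidefinite exactly when its index is zero. By Sylvester's law of inertia, the denominator in (1) does not affect the index.

### 2.1 Main theorem

**Definition 2.1.** Let $E\subset\mathbb R^m$ be an affine subspace or a round sphere, of dimension at least one. A nonempty set $X\subset E$ is *thick in $E$* if no nonempty relatively open subset of $X$ lies in a real-analytic submanifold of $E$ of lower dimension.

Open subsets of $E$ are thick, as are supports of densities on $E$. So is a generic smooth closed submanifold of $E=\mathbb R^m$, of any positive dimension and in the sense of Baire category (Appendix A.5).

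**Theorem 1.** *Suppose $X$ is thick in $E$, $\rho:X\to(0,\infty)$ is continuous, and $\epsilon>0$ is fixed. The following are equivalent.*

*(a) $K_\rho$ is positive semidefinite on $X$.*

*(b) $K_\rho$ has finite negative index on $X$.*

*(c) There are $a,b\ge0$ and $x_0\in\mathbb R^m$ such that*

$$\rho(x)=a\|x-x_0\|^2+b\quad\text{for all }x\in X.\tag{2}$$

*Proof.* Clearly (a) implies (b). Appendix A shows that (b) implies (c).

Assume (c). If $a=0$, the kernel is a fixed bandwidth Gaussian. Otherwise, regard $\mathbb R^m$ as a hyperplane in $\mathbb R^{m+1}$ and put $o=(x_0,\sqrt{b/a})$, so that $\rho(x)=a\|x-o\|^2$. The inversion $Tx=(x-o)/\rho(x)$ satisfies

$$\|Tx-Ty\|^2=\frac{\|x-y\|^2}{\rho(x)\rho(y)}.\tag{3}$$

The numerator of (1) is thus a fixed bandwidth Gaussian kernel of the inverted data, which gives (a). This implication holds on any set $X$. ∎

So the only admissible variable bandwidths are constant ones seen through a Möbius transformation. For any other $\rho$, and independent samples with support $X$, the number of negative eigenvalues of the affinity matrix tends to infinity almost surely. This follows from the failure of (b), continuity of the kernel, and eigenvalue interlacing.

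### 2.2 The k-nearest neighbor bandwidth

Now let $\mathcal M\subset\mathbb R^m$ be any smooth closed manifold of dimension $d\ge1$, thick or not. Let $x_1,\dots,x_n$ be independent samples from a smooth positive density $p$ on $\mathcal M$.

**Definition 2.2.** Let $\sigma_i$ be the distance from $x_i$ to its $k$th nearest neighbor among the other samples. For all $i$ and $j$, put

$$A_{ij}=\exp\Big(-\frac{\|x_i-x_j\|^2}{\sigma_i\sigma_j}\Big),\qquad W_{ij}=K_\sigma(x_i,x_j)=\frac{A_{ij}}{\sigma_i\sigma_j}.$$

Let $D$ be the diagonal matrix of row sums of $W$.

The matrices $A$, $W$ and $D^{-1}W$ have the same number of negative eigenvalues. We first treat fixed $k$, which includes the value $k=7$ of [16].

**Proposition 2.** *For each fixed $k\ge5$ there is $c>0$ such that, with probability tending to one, $W$ has at least $cn$ negative eigenvalues.*

*Proof.* Consider $\exp(-(x-y)^2/xy)$ on $(0,\infty)$. With $x=e^s$ and $y=e^{s'}$ it equals $f(s-s')$, where $f(s)=\exp(2-2\cosh s)$. Take the second and fourth difference quotients on the five points $s=jt$, $|j|\le2$. As $t\to0$, their Gram matrix tends to

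$$\begin{pmatrix}f^{(4)}(0)&f^{(6)}(0)\\ f^{(6)}(0)&f^{(8)}(0)\end{pmatrix}=\begin{pmatrix}10&-62\\-62&250\end{pmatrix},$$

which has negative determinant. Hence some five points of $(3/4,5/4)$ give an indefinite matrix.

Add $k$ points very close to the origin, and suppose there are no further points within distance $4$ of it. Each of the five points $x$ then has its $k$th neighbor near the origin, so its bandwidth is close to $x$. Their block of $A$ has an eigenvalue below some $-c_0<0$. This persists under similarities and under small displacements in $\mathbb R^m$.

Choose at least $c_Ln$ centers in $\mathcal M$ at mutual distances at least $Ln^{-1/d}$. At each center, consider the event that the sample forms this configuration along a fixed tangent direction, at scale $n^{-1/d}$ and within the allowed displacement. By the multinomial formula, these events have probabilities bounded below, and their pairwise covariances tend to zero uniformly. By Chebyshev's inequality, a positive fraction of them occur with probability tending to one.

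Restrict $A$ to the five-point blocks of these events. Their bandwidths are at most $2n^{-1/d}$. For a large constant $L$, the entries between different blocks therefore have row sums below $c_0/2$. The restriction has at least one negative eigenvalue per block, and interlacing finishes the proof. ∎

Such configurations become rare as $k$ grows. The ordinary fluctuations of $\sigma$ then determine the size of the negative spectrum.

**Theorem 3.** *Fix $\gamma,\eta>0$ and suppose $n^\gamma\le k\le n^{1-\gamma}$. There are constants $c,C>0$ such that, with probability tending to one:*

*(i) every eigenvalue of $D^{-1}W$ is at least $-(\log n)^C/k$;*

*(ii) at least $cn/(k\log^dn)$ eigenvalues of $D^{-1}W$ are below $-k^{-1-\eta}$.*

*If $W$ is built instead from $K_\rho$, with $\rho=p^{-1/d}$ and $\epsilon\asymp(k/n)^{2/d}$, then for each fixed $N$ every eigenvalue of $D^{-1}W$ is at least $-n^{-N}$, with probability tending to one.*

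*Proof.* See Appendix B. ∎

In particular, $\lambda_{\min}(D^{-1}W)=-k^{-1+o(1)}$ for $K_\sigma$, with an exponent that does not depend on $d$.

## 3 Examples

### 3.1 Circles, spheres and Euclidean space

Take $\rho=p^{-1/d}$, where $p$ is a continuous positive density. On the unit sphere $S^d$, the positive functions of the form (2) are the positive affine functions. Each of these is a multiple of $\|x-x_0\|^2$ for some $\|x_0\|<1$. Hence $K_\rho$ is positive semidefinite exactly when

$$p(x)\propto\|x-x_0\|^{-2d},\qquad \|x_0\|<1.$$

This is the spherical Cauchy family [9], which for $d=1$ is the wrapped Cauchy family. On $\mathbb R^d$, the condition is $p(x)\propto(\|x-x_0\|^2+b)^{-d}$ with $b>0$. This is the isotropic Student law with $d$ degrees of freedom.

The experiments in [7] use a wrapped normal density on the circle. Its Fourier coefficients have modulus $q^{j^2}$ with $0<q<1$, while those of a wrapped Cauchy density have modulus $r^{|j|}$. The kernel $K_\rho$ for that density therefore has infinite negative index for every $\epsilon$.

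### 3.2 An exceptional curve

**Proposition 4.** *There is a closed real-analytic curve in $\mathbb R^5$, with an analytic bandwidth $\rho$, such that $K_\rho$ is positive semidefinite for all $\epsilon\le4$ and indefinite for all large $\epsilon$. In particular, $\rho$ is not of the form (2).*

*Proof.* We use Lévy's observation [10] that a polynomial with a negative coefficient can have an exponential with nonnegative coefficients. Put $s=\cos\theta$, $t=2+s^2/2$, and

$$v=\big(s,\ s^3,\ s^4,\ \sin\theta,\ \sqrt{t^2-1-s^6-s^8}\big).$$

Then $\|v\|=t$, and $x=v/t$ is an embedded closed curve. Let $\rho=1/t$ and $\tau=2/\epsilon$. The numerator of (1) equals $\exp(\tau(v\cdot v'-tt'))$. This is a positive semidefinite kernel multiplied by $e^{\tau P(ss')}$, where

$$P(w)=1+w-\tfrac14w^2+w^3+w^4.$$

The polynomials $P^2$ and $P^3$ are palindromic. Up to the middle term, their coefficients are

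$$1,\ 2,\ \tfrac12,\ \tfrac32,\ \tfrac{65}{16}\qquad\text{and}\qquad 1,\ 3,\ \tfrac94,\ \tfrac52,\ \tfrac{135}{16},\ \tfrac{123}{16},\ \tfrac{191}{64}.$$

So $P^j$ has nonnegative coefficients for all $j\ge2$. Only the coefficient of $w^2$ in $e^{\tau P}$ can be negative, and it equals $e^\tau(\tau^2/2-\tau/4)$. For $\tau\ge1/2$, the Schur product theorem gives positivity.

The functions $1,t,v_1,\dots,v_5$ are linearly independent. Indeed, $v_4$ is the only one that is odd in $\theta$, and $v_5$ is not a polynomial in $s$ because its square has negative leading coefficient. Choose finitely many points and weights $f_i$ with $\sum f_i=0$, $\sum f_iv(\theta_i)=0$ and $\sum f_it(\theta_i)=1$. The quadratic form of the numerator is then $-\tau+O(\tau^2)$, which is negative for small $\tau$. ∎

## 4 Application to diffusion maps

Diffusion maps weight the eigenvectors of $D^{-1}W$ by powers $\lambda^t$ of the eigenvalues. Under Proposition 2 or Theorem 3, some of these weights are not real for fractional $t$. Also, $D^{-1}W$ is not a transition matrix of any reversible continuous-time chain on the sample, since such matrices have positive spectrum.

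The lazy walk $(D^{-1}W+\alpha I)/(1+\alpha)$ removes the negative spectrum once $\alpha\ge|\lambda_{\min}|$. It multiplies $I-D^{-1}W$ by a constant, so the eigenvectors computed in [7] are unchanged. Theorem 3 shows that the least such $\alpha$ is $k^{-1+o(1)}$.

## 5 Conclusion

On thick sets, a variable bandwidth Gaussian kernel of the form (1) is either a fixed bandwidth kernel after a Möbius transformation, up to diagonal scaling, or has infinite negative index. With a smooth bandwidth, the negative eigenvalues are smaller than any power of the scale. Estimating the bandwidth from $k$ neighbors raises their size to $k^{-1+o(1)}$.

We have not classified the admissible bandwidths on curved analytic manifolds other than spheres, and Proposition 4 shows that the answer there can be different. Our results also concern the full affinity matrix, before any truncation to a sparse one.

## References

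[1] T. Berry and J. Harlim. Variable bandwidth diffusion kernels. *Appl. Comput. Harmon. Anal.* 40, 2016.

[2] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[3] X. Cheng, Y. Tan and N. Wu. Improved convergence rate of kNN graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212.

[4] X. Cheng and H.-T. Wu. Convergence of graph Laplacian with kNN self-tuned kernels. arXiv:2011.01479.

[5] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[6] N. Da Costa, C. Mostajeran and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623.

[7] A. Dheeraj, I. Hwang, T. Lian and J. Saldutti. Local affinity construction for dimension reduction methods. DOmath report, Duke University, 2018.

[8] A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.

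[9] S. Kato and P. McCullagh. Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* 26, 2020.

[10] P. Lévy. Sur les exponentielles de polynômes et sur l'arithmétique des produits de lois de Poisson. *Ann. Sci. École Norm. Sup.* 54, 1937.

[11] S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.

[12] R. Molzon, B. Shiffman and N. Sibony. Average growth estimates for hyperplane sections of entire analytic sets. *Math. Ann.* 257, 1981.

[13] C. Paciorek and M. Schervish. Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics* 17, 2006.

[14] W. Rudin. A geometric criterion for algebraic varieties. *J. Math. Mech.* 17, 1968.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[16] L. Zelnik-Manor and P. Perona. Self-tuning spectral clustering. *NIPS*, 2004.

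## Appendix A  Proof of the classification

We prove that (b) implies (c) in Theorem 1. Replacing $\rho$ by $\sqrt\epsilon\rho$, we assume $\epsilon=1$. Sections A.1–A.3 treat lines and circles, and Section A.4 passes to thick sets.

### A.1 Enlarging the domain

Let $Z$ be a set, $\xi:Z\to\mathbb C^N$ a map, and $J_0$ a Hermitian unitary matrix. In the Fock space $\bigoplus_{j\ge0}(\mathbb C^N)^{\otimes j}$, define

$$e(z)=\bigoplus_j\frac{\xi(z)^{\otimes j}}{\sqrt{j!}},\qquad J=\bigoplus_jJ_0^{\otimes j},\qquad \{f,g\}=\langle Jf,g\rangle.$$

This Hermitian form is bounded, and $\{e(z),e(w)\}=\exp\langle J_0\xi(z),\xi(w)\rangle$. For $S\subset Z$, let $\widehat S$ be the set of $z$ such that $e(z)$ lies in the closed span of $e(S)$.

**Lemma 5.** *The kernel $\{e(z),e(w)\}$ has the same index on $\widehat S$ as on $S$. The set $\widehat S$ is the common zero set of a family of entire functions of $\xi(z)$.*

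*Proof.* The index on $S$ is the supremum of the dimensions of subspaces of $\operatorname{span}e(S)$ on which the form is negative definite. A negative definite Gram matrix stays negative definite under small perturbations, so closing the span does not change this number. The entire functions are $\langle e(z),f\rangle$ with $f\perp e(S)$. ∎

We use the lemma in two settings, both with $J_0=I\oplus\left(\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right)$. On $Z=\mathbb R^l\times(0,\infty)$, the map $\xi(x,r)=r^{-1}(\sqrt2x,1,\|x\|^2)$ gives the kernel

$$\exp(-\|x-x'\|^2/rr').\tag{4}$$

On $Z=\mathbb C^2$, the map $\xi(z)=(\sqrt2z_1z_2,z_1^2,z_2^2)$ gives

$$H=e^\Lambda,\qquad\Lambda(z,w)=-[z,\bar w]^2,\qquad[z,w]=z_1w_2-z_2w_1.$$

The kernel $H$ is invariant under $SL_2(\mathbb R)$. In the coordinates $\zeta=(z_1+iz_2)/\sqrt2$ and $\omega=(z_1-iz_2)/\sqrt2$,

$$\Lambda(z,z')=(\zeta\bar\zeta'-\omega\bar\omega')^2.\tag{5}$$

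In particular $\Lambda(z,z)\ge0$, with equality exactly on complex multiples of real vectors.

Over a line or a circle, (4) is a restriction of $H$. For a line with arclength $s$, and a circle of radius $R$ with angle $\theta$, the identifications are

$$z=r^{-1/2}(1,s)\qquad\text{and}\qquad z=(2R/r)^{1/2}\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big).\tag{6}$$

A *radial arc* is an arc in $\mathbb R^2$ whose polar radius is a positive real-analytic function of the angle on an open interval.

**Proposition 6.** *Let $\Gamma$ be a nonempty finite union of radial arcs. If $H$ has finite index $\kappa$ on $\Gamma$, then $\Gamma\subset\{q=1\}$ for a nonnegative quadratic form $q$ on $\mathbb R^2$.*

The next two sections prove this proposition.

### A.2 The arcs lie on an algebraic curve

*Step 1: lines with real direction.* Let $v$ be a real unit vector such that $[v,w]^2$ is nonconstant on some arc of $\Gamma$. This excludes at most one direction. We claim that $\mathbb Cv$ meets $\widehat\Gamma$ in at most $2\kappa+2$ points.

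Suppose $\lambda_0v,\dots,\lambda_Nv\in\widehat\Gamma$, with the $\lambda_j^2$ distinct, and put $f_j=e(\lambda_jv)-e(\lambda_0v)$ for $1\le j\le N$. Since $H=1$ on $\mathbb Cv\times\mathbb Cv$, we have $\{f_i,f_j\}=0$ for all $i,j$. The functions

$$\{f_j,e(w)\}=e^{-\lambda_j^2[v,w]^2}-e^{-\lambda_0^2[v,w]^2}$$

are linearly independent on $\Gamma$. Hence there are $g_j\in\operatorname{span}e(\Gamma)$ with $\{f_i,g_j\}=\delta_{ij}$. The Gram matrix of the vectors $g_j-tf_j$ is $(\{g_i,g_j\})-2tI$, which is negative definite for large $t$. So $N\le\kappa$, proving the claim.

It follows that $\widehat\Gamma$ is a proper analytic subset of $\mathbb C^2$. It is symmetric under $z\mapsto-z$, because $e(-z)=e(z)$. Each arc of $\pm\Gamma$ lies in exactly one irreducible curve of $\widehat\Gamma$. Let $V$ be the union of these curves. Each of them equals its complex conjugate, since the two share an arc. None is a line through the origin.

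*Step 2: all lines through the origin.* The method of this step is standard in value distribution theory; compare [12]. Write $V=\{F=0\}$, where $F$ is entire and vanishes to first order on each component.

The function $z\cdot\nabla F$ does not vanish identically on any component, because radial arcs are transverse to rays. Its zeros on $V$ are therefore countable. So, for all but countably many real unit vectors $v$, the nonzero roots of $\lambda\mapsto F(\lambda v)$ are simple, and its order at $0$ is $\operatorname{ord}_0F$. By Step 1, it has at most $N_0=2\kappa+2+\operatorname{ord}_0F$ roots, counted with multiplicity.

The function

$$u(z)=\frac1{2\pi}\int_0^{2\pi}\log|F(e^{i\theta}z)|\,d\theta$$

is plurisubharmonic. For these $v$, Jensen's formula gives $u(Re^{i\alpha}v)\le N_0\log R+C$ for all $R\ge1$ and all $\alpha$, with $C$ independent of $v$. The points $Re^{i\alpha}v$ fill the torus $|\zeta|=|\omega|=R/\sqrt2$ up to a null set. The Poisson inequality in each variable extends the bound to the bidisc.

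Thus $u(z)\le N_0\log^+\|z\|+C$ on $\mathbb C^2$. By Jensen's formula again, $F(\lambda v)$ has at most $N_0$ roots for every nonzero $v\in\mathbb C^2$.

*Step 3: algebraicity.* Choose $v$ with the largest number of roots. By Rouché's theorem and maximality, the roots stay bounded for all nearby $v$. In linear coordinates with $v=(1,0)$, this means that $|z_1|\le C(1+|z_2|)$ on $V$.

We conclude as in [14]. The function $F(\cdot,z_2)$ has a constant finite number of roots, by the argument principle. Their elementary symmetric functions are entire in $z_2$ and have polynomial growth, so they are polynomials. Hence $V=\{P=0\}$ for a square-free polynomial $P$. In the original coordinates we may take $P$ real.

### A.3 The curve is a conic

We first split off the negative directions, as is usual in Pontryagin spaces. Choose $g_1,\dots,g_\kappa\in\operatorname{span}e(\Gamma)$ with $\{g_i,g_j\}=-\delta_{ij}$, and put $\phi_i(z)=\{e(z),g_i\}$. Each $\phi_i$ is a finite combination of functions $H(\cdot,w)$, so $|\phi_i(z)|\le Ce^{C\|z\|^2}$.

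The vectors $e(z)+\sum_i\phi_i(z)g_i$ are orthogonal to every $g_j$ for the form. Since the index on $\widehat\Gamma$ is $\kappa$, their Gram kernel

$$H(z,w)+\sum_i\phi_i(z)\overline{\phi_i(w)}$$

is positive semidefinite on $V$. Put

$$\Delta(z,w)=2\operatorname{Re}\Lambda(z,w)-\Lambda(z,z)-\Lambda(w,w),\qquad \psi(z)=\frac{\sum_i|\phi_i(z)|^2}{H(z,z)}.$$

For $z,w\in V$, the Cauchy–Schwarz inequality gives

$$e^{\Delta(z,w)/2}\le\sqrt{(1+\psi(z))(1+\psi(w))}+\sqrt{\psi(z)\psi(w)}\le1+\psi(z)+\psi(w).\tag{7}$$

Because $H(z,z)\ge1$, it follows that

$$\Delta(z,w)\le C(1+\|z\|^2+\|w\|^2).\tag{8}$$

Let $P_\infty$ be the homogeneous part of $P$ of top degree. There are two cases.

*Case 1: $P_\infty(v)=0$ for a real unit vector $v$.* Take real unit vectors $v_j\to v$ with $P_\infty(v_j)\ne0$. The polynomials $P(\lambda v_j)$ converge to a nonzero polynomial of lower degree, so they have roots $\lambda_j\to\infty$. Pass to a subsequence with $\lambda_j/|\lambda_j|\to e^{i\alpha}$.

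Put $z=\lambda_jv_j$ in (8), note that $\Lambda(z,z)=0$, and divide by $|\lambda_j|^2$. In the limit,

$$-2\operatorname{Re}\big(e^{2i\alpha}[v,\bar w]^2\big)\le C\quad\text{for all }w\in V.$$

A nonconstant polynomial on an irreducible affine curve omits only finitely many values. So $[v,w]$ is constant on each component. After a rotation, $V$ is a union of pairs of lines $z_1=\pm c$ with $c>0$.

Suppose two values of $c$ occur. Step 1 with $N=1$ shows that some finite subset of $\Gamma$ has an indefinite matrix. On the real points $c(1,s)$ of $V$, the kernel is $\exp(-c^2c'^2(s-s')^2)$. Widely separated translates in $s$ of that finite subset then give arbitrarily many negative eigenvalues, a contradiction. So only one value occurs, and we take $q=z_1^2/c^2$.

*Case 2: $P_\infty$ has no nonzero real root.* We use the coordinates $(\zeta,\omega)$. Conjugation exchanges the directions with $|\omega|<|\zeta|$ and those with $|\omega|>|\zeta|$, and $SL_2(\mathbb R)$ acts transitively on each class. We may therefore assume $P_\infty(1,0)=0$.

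Suppose also that $P_\infty(1,b)=0$ with $|b|<1$. By Hurwitz's theorem, both points are limits of points of $R^{-1}V$ as $R\to\infty$. Dividing (8) by $R^4$ and using (5) gives $1-(1-|b|^2)^2\le0$, so $b=0$. Since $P$ is real, $P_\infty$ is a multiple of $(\zeta\omega)^j$ for some $j\ge1$.

Suppose $j\ge2$. For large real $R$, the equation $P(R,\omega)=0$ has $j$ roots of size $o(R)$. They are distinct because $P$ is square-free. By their Puiseux expansions, two of them satisfy $|\omega-\omega'|\ge R^{-C}$. For $z=(R,\omega)$ and $w=(R,\omega')$, formula (5) gives

$$\Delta(z,w)=|\omega-\omega'|^2\big(2R^2-|\omega+\omega'|^2\big)\ge R^{-2C}.$$

But $\Lambda(z,z)$ and $\Lambda(w,w)$ are at least $R^4/2$, so $\psi(z)+\psi(w)\le Ce^{CR^2-R^4/2}$. This contradicts (7).

Hence $j=1$. The symmetry $V=-V$ removes the linear terms of $P$, so $V=\{\zeta\omega=c\}$. Here $c>0$, because $V$ contains nonzero real points. We take $q=(z_1^2+z_2^2)/2c$, which proves Proposition 6. ∎

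### A.4 Generalization to thick sets

Let $\mathcal Q$ be the class of functions (2). These are the polynomials $a\|x\|^2+v\cdot x+c$ that are nonnegative everywhere. The change

$$x\mapsto x/\|x\|^2,\qquad\rho\mapsto\rho/\|x\|^2$$

preserves $\mathcal Q$ and, by (3), the numerator of (1).

If $E$ is a sphere, place the origin on it and apply this change. A thick set has no isolated points, so the value of $\rho$ at the origin, if needed, is recovered by continuity. We may thus assume $E=\mathbb R^l$. Let $S$ be the graph of $\rho$. By (b) and Lemma 5, the kernel (4) has finite index on $\widehat S$.

*Step 1: analytic graphs in $\widehat S$.* Suppose $\widehat S$ contains the graph of a positive analytic function $\tilde\rho$ over a ball. By (6) and Proposition 6, on every line through the ball $\tilde\rho$ agrees with a nonnegative polynomial of degree at most two. Its third derivatives therefore vanish, and it is a nonnegative polynomial of degree at most two on $\mathbb R^l$.

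On each circle in the ball, the same proposition shows that $\tilde\rho$ is a trigonometric polynomial of degree at most one. Its Hessian is therefore scalar, and $\tilde\rho\in\mathcal Q$.

At most one element of $\mathcal Q$ can arise in this way. For $l=1$, apply Proposition 6 to two arcs. For $l\ge2$, the set $\{\tilde\rho>0\}$ omits at most one point and is connected. By analytic continuation, the whole graph over it lies in $\widehat S$. We can then apply Proposition 6 to two arcs over any line.

*Step 2: finding such graphs.* Let $O\subset S$ be nonempty and relatively open. Among all analytic submanifolds of $\mathbb R^l\times(0,\infty)$ that contain a nonempty relatively open set $O'\subset O$, choose $Y$ of least dimension. After shrinking, $Y$ is connected and covered by one chart.

Any analytic function on $Y$ that vanishes on $O'$ vanishes identically. Otherwise, choose a point of $O'$ where its order of vanishing $j\ge1$ is least. Some derivative of order $j-1$ vanishes on $O'$ and has nonzero differential at that point. Its zero set contradicts the minimality of $\dim Y$.

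By Lemma 5, it follows that $Y\subset\widehat S$. Applying the same fact to minors, the projection $Y\to\mathbb R^l$ attains its largest rank at some point of $O'$. Since $\rho$ is continuous, open pieces of $S$ project onto open pieces of $X$. The constant rank theorem and thickness then show that this rank is $l$.

If $\dim Y=l+1$, then $\widehat S$ contains the graphs of two different constants over a ball, contrary to Step 1. So $\dim Y=l$, and $Y$ is an analytic graph near that point. Consequently $\rho$ agrees, at a point under $O$, with the unique quadratic of Step 1. As $O$ was arbitrary, they agree on a dense subset of $X$, and hence on $X$. This proves Theorem 1. ∎

### A.5 Generic submanifolds are thick

Let $\mathcal M$ be closed, with $1\le\dim\mathcal M<m$. Suppose an embedding $\iota:\mathcal M\to\mathbb R^m$ has an image that is not thick. Then on some open set $O$, one coordinate satisfies $\iota_j=\varphi\circ\iota'$, where $\iota'$ denotes the other coordinates and $\varphi$ is analytic.

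We may take $O$ from a countable base. We may also take $\varphi$ holomorphic and bounded by an integer $N$ on a rational ball $B\subset\mathbb C^{m-1}$, with $\iota'(O)$ in the concentric closed ball of half the radius.

For fixed $(O,j,B,N)$, these embeddings form a closed set, by Montel's theorem. With $\iota'$ fixed, Cauchy's estimates bound every derivative of $\iota_j$ at a point of $O$. A basic $C^\infty$ neighborhood constrains only finitely many derivatives, so the set has empty interior. The embeddings that are not thick therefore form a meager set. ∎

## Appendix B  Proof of the bounds on the negative spectrum

### B.1 Fluctuations of the bandwidth

Put $\mu=p\,dV$ and

$$h=(k/n)^{1/d},\qquad R=\log n,\qquad\delta=\sqrt{R/k}.$$

Both $h$ and $\delta$ are bounded by negative powers of $n$. Constants do not depend on $n$, which is taken large.

The function $r^{-2}\|\exp_x(rw)-x\|^2$ is smooth up to $r=0$, where it equals $\|w\|^2$. Hence $r^{-d}\mu(B(x,r))$ extends to a smooth positive function on $\mathcal M\times[0,r_0]$. In the spirit of [3], define a population bandwidth $\bar\sigma$ by

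$$\mu(B(x,\bar\sigma(x)))=k/n.$$

By the implicit function theorem, $U=h/\bar\sigma$ is bounded above and below, and each of its derivatives is bounded uniformly in $n$.

Write $\#G$ for the number of samples in $G$. We use the Vapnik–Chervonenkis relative deviation bound [2, Section 5]. For a class of sets of finite VC dimension, it states that with probability at least $1-1/n$, every $G$ in the class satisfies

$$|\#G-n\mu(G)|\le C\big(\sqrt{n\mu(G)\log n}+\log n\big).\tag{9}$$

We work on this event for the class of closed balls and differences of two closed balls.

By (9), $\sigma_i\asymp h$. Almost surely there are no ties at this scale, so $B_i=B(x_i,\sigma_i)$ contains exactly $k+1$ samples. Define $\delta_i$ by $1+\delta_i=\bar\sigma(x_i)/\sigma_i$. The derivative of $\log\mu(B(x,r))$ with respect to $\log r$ is $d+O(r)$, so (9) gives

$$|\delta_i|\le C\delta,\qquad \#B_i-n\mu(B_i)=dk\delta_i+O\big(k\delta(h+\delta)\big).\tag{10}$$

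A ball of radius $th$, $t\ge1$, contains at most $Ckt^d$ samples. For each fixed $\theta>0$, this yields

$$\sum_je^{-\theta\|x_i-x_j\|^2/h^2}\asymp k,\qquad\sigma_i^2D_{ii}\asymp k.\tag{11}$$

The eigenvalues of $D^{-1}W$ are the min–max values of $u^\top Au/\sum_i\sigma_i^2D_{ii}u_i^2$. It therefore suffices to estimate the quadratic form of $A$ and divide by $k$.

### B.2 The lower bound on all eigenvalues

Extend $U$ to $\mathbb R^m$ with bounds of the same kind. Fix $\theta>0$ such that $U^2\ge2\theta$, and put

$$A'_{ij}=A_{ij}e^{\theta\|x_i-x_j\|^2/h^2}\in(0,1].$$

For a suitable constant $C_\theta$, the windows $\chi_z(x)=C_\theta h^{-m/2}e^{-2\theta\|x-z\|^2/h^2}$ satisfy

$$\int_{\mathbb R^m}\chi_z(x)\chi_z(x')\,dz=e^{-\theta\|x-x'\|^2/h^2}.$$

Given $u\in\mathbb R^n$, set $f^z_i=u_i\chi_z(x_i)$ when $\|x_i-z\|\le Rh$, and $f_i^z=0$ otherwise. The Gaussian tail bound and (11) give

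$$u^\top Au=\int (f^z)^\top A'f^z\,dz+O(ne^{-\theta R^2})\|u\|_2^2,\qquad\int\|f^z\|_1^2\,dz\le Ck\|u\|_2^2.\tag{12}$$

Fix $z$, and write $f=f^z$, $y_i=(x_i-z)/h$ and $\beta=U(z)^2-\theta$. For any fixed $N$, Taylor expansion on $\|y_i\|,\|y_j\|\le R$ gives

$$A'_{ij}=e^{-\beta\|y_i-y_j\|^2}\big[1+hP(y_i,y_j)+(\delta_i+\delta_j)Q(y_i,y_j)\big]+O\big(R^C(\delta^2+h^N)\big).\tag{13}$$

Here $P$ and $Q$ are polynomials whose degrees and coefficients are bounded uniformly in $z$ and $n$.

The leading term defines a Hilbert seminorm, which satisfies $\|f\|_*\le\|f\|_1$:

$$\|f\|_*^2=\sum_{i,j}f_if_je^{-\beta\|y_i-y_j\|^2}=\sum_{\nu\in\mathbb N^m}\frac{(2\beta)^{|\nu|}}{\nu!}\hat f_\nu^2,\qquad\hat f_\nu=\sum_if_iy_i^\nu e^{-\beta\|y_i\|^2}.$$

Multiplying $f$ by a fixed monomial $y^\alpha$ replaces $\hat f_\nu$ by $\hat f_{\nu+\alpha}$. For $|\nu|\le R^3$, the weights at $\nu$ and $\nu+\alpha$ differ by a factor of at most $R^C$. The remaining terms sum to at most

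$$R^{2|\alpha|}\|f\|_1^2\sum_{j>R^3}\frac{(2\beta mR^2)^j}{j!}\le e^{-2R^2}\|f\|_1^2.$$

Therefore

$$\|y^\alpha f\|_*\le R^C\|f\|_*+e^{-R^2}\|f\|_1.\tag{14}$$

Apply the Cauchy–Schwarz inequality to each monomial in (13). Bound a factor that contains $\delta_i$ by $\delta R^C\|f\|_1$, and bound every other factor by (14). Since $e^{-R^2}\le h^N$, we obtain

$$f^\top A'f\ge(1-hR^C)\|f\|_*^2-\delta R^C\|f\|_*\|f\|_1-R^C(\delta^2+h^N)\|f\|_1^2.$$

We have $hR^C\le1/2$. Completing the square and using (11) and (12) gives, with a larger $C$,

$$\lambda_{\min}(D^{-1}W)\ge-R^C(\delta^2+h^N).$$

Choosing $N$ so that $h^N\le1/n$ proves (i). For $K_\rho$, the same argument applies with $U=h/(\sqrt\epsilon\rho)$ and with all terms in $\delta$ absent. Since $N$ is arbitrary, this proves the last assertion of Theorem 3.

### B.3 Construction of negative directions

Let $r=k^{-\tau}$, where the constant $\tau>0$ is small enough that

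$$h+\delta\le r^2,\qquad kr^{2d}\ge\sqrt k,\qquad(2d+2)\tau\le\eta.$$

Fix an integer $s$ with $r^{s+1}\le r^2/k$. Choose points $w_1,\dots,w_L$ in the ball of radius $1/2$ in $\mathbb R^d$ at which interpolation by polynomials of degree at most $s$ is uniquely solvable. Let $w_0$ be a unit vector. There are weights $a_0=1,a_1,\dots,a_L$ such that $\sum_la_lq(w_l)=0$ for all those polynomials $q$.

Fix $o\in\mathcal M$ and use the coordinates $x=\exp_o(\bar\sigma(o)y)$. Let $B^l$ be the ball $B(x,\bar\sigma(x))$ whose center has coordinate $rw_l$. In these coordinates, it lies between the Euclidean balls with center $rw_l$ and radii $1\pm Ch$.

*Step 1: the bandwidth is rough.* Put

$$Y=\sum_la_l(\#B^l-k).$$

This is a sum of $n$ independent, identically distributed, bounded variables. They have mean zero because $\sum a_l=0$. The set $B^0\setminus\bigcup_{l\ge1}B^l$ has $\mu$-measure at least $crk/n$, so $\operatorname{Var}Y\ge crk$.

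Call $o$ *good* if $|Y|\ge2d\,r^{3/4}\sqrt k$. By the Berry–Esseen theorem, $o$ fails to be good with probability at most $Cr^{1/4}+C(rk)^{-1/2}$. This tends to zero uniformly in $o$.

If $\|y_i-rw_l\|\le r^2$, then $n\mu(B_i\triangle B^l)\le Ckr^2$. Applying (9) to the two set differences and using (10) gives

$$\delta_i=\frac{\#B^l-k}{dk}+O(r\delta).\tag{15}$$

*Step 2: a vector that detects the roughness.* By (9), each ball $\|y-rw_l\|\le r^2$ contains at least $n_0\asymp kr^{2d}$ samples. Form $n_0$ disjoint tuples, each with one sample from each of these balls.

After division by $r$, a tuple is an $O(r)$ perturbation of $(w_0,\dots,w_L)$. It therefore carries weights $a_l+O(r)$ that annihilate polynomials of degree at most $s$ exactly. Let $f\in\mathbb R^n$ be the average of these weight vectors. Then

$$\|f\|_1\le C,\qquad\|f\|_2^2\le C/n_0.$$

By Taylor's theorem, $\sum_if_iG(y_i)=O(r^{s+1})$ for any $G$ that is bounded in $C^{s+1}$. By (15),

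$$t:=\sum_if_i\delta_i=\frac Y{dk}+O(r\delta).$$

If $o$ is good, then $|t|\ge r^{3/4}k^{-1/2}$, and $r\delta=o(|t|)$.

*Step 3: the negative direction.* On $\|y\|,\|y'\|\le2$, the function $g(y,y')=\|x-x'\|^2/\bar\sigma(x)\bar\sigma(x')$ is comparable to $\|y-y'\|^2$ and has uniformly bounded derivatives. With $g=g(y_i,y_j)$,

$$A_{ij}=e^{-g}-(\delta_i+\delta_j)ge^{-g}+O(g\delta^2).\tag{16}$$

Let $b$ be the uniform probability vector on the samples with $1\le\|y_j\|\le2$. Then $\|b\|_2^2\le C/k$ and $b^\top Ab\le1$. Also,

$$\beta_0:=\sum_jb_j\,g(0,y_j)e^{-g(0,y_j)}\in[c,1].$$

Insert (16) into $f^\top Af$ and $f^\top Ab$. Every term in which $f$ is summed against a smooth function is $O(r^{s+1})$. On the support of $f$, we have $\|y_i\|\le2r$ and $g=O(r^2)$. Hence

$$f^\top Af=O(r^2\delta^2),\qquad f^\top Ab=-\beta_0t+O(r\delta).$$

For good $o$, the vector $u=f+\beta_0tb$ has $\|u\|_2^2\le C/n_0$, and

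$$u^\top Au\le-\beta_0^2t^2+Cr\delta|t|+Cr^2\delta^2\le-\frac{cr^{3/2}}k\le-c\,r^{2d+3/2}\|u\|_2^2.\tag{17}$$

*Step 4: counting.* Choose at least $c(Rh)^{-d}$ deterministic centers $o$ at mutual distances at least $Rh$. By Markov's inequality, at least half are good with probability tending to one.

The vectors $u$ of the good centers have disjoint supports, and the entries of $A$ between different supports are at most $e^{-cR^2}$. So (17) holds on their whole span, with a smaller constant $c$. By (11) and the min–max principle, $D^{-1}W$ has at least $cn/(kR^d)$ eigenvalues below

$$-c\,r^{2d+3/2}/k<-k^{-1-\eta}.$$

This proves (ii) and completes the proof of Theorem 3. ∎
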